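\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Revenue Gain from Forfeits in Increasing Equilibria of Affiliated Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When bidders have affiliated signals, a seller can earn more than in a first-price auction by making the losers forfeit part of their bids. We ask how much more. We consider symmetric increasing equilibria of the Milgrom--Weber model with $n$ bidders and no reserve price. If the forfeit is non-decreasing in the bid and at most a fraction $\beta\le1$ of it, then revenue is at most $4+22(\beta n)^{1/3}$ times first-price revenue. This is tight up to a constant factor for all $\beta$ and $n$, already for private values and fractional forfeits. We also find the order of the largest gain from raising one forfeit fraction to another. For a pure common value, the largest gain of the classic all-pay auction over the first-price auction is only of order $\log n$.

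\medskip\noindent
\textit{Keywords:} All-pay Auction, Forfeits, Affiliation, Revenue Comparison
\end{abstract}

\section{Introduction}

Sealed-bid auctions differ in how they treat the losers. A first-price auction returns every losing bid, while an all-pay auction keeps them all. Between the two lie auctions in which a loser gives up a fraction $\beta$ of her bid, which describe competitions where some expenditure can be recovered after a defeat. If bidders are symmetric and their signals are independent, the choice of $\beta$ has no effect on expected revenue \cite{Myerson,Riley}.

With the affiliated signals of Milgrom \& Weber \cite{Milgrom} the choice matters. Amann \& Leininger \cite{Amann} and Krishna \& Morgan \cite{Krishna} showed that an increasing equilibrium of the all-pay auction raises at least as much as the first-price auction. Kang \& Unwin \cite{Kang} derived the bidding strategy for a general fraction $\beta$ and, under a monotonicity hypothesis on the conditional density, ranked its revenue below that of $\beta=1$. These results give the sign of the effect but leave its size open. By what factor can a forfeit multiply the seller's revenue, and how much can a partial refund cost her?

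We answer both questions, up to absolute constants, for symmetric increasing equilibria without a reserve price. The largest factor by which revenue can grow when the fraction is raised from $\beta$ to $\gamma\le1$ is of order
\[
\min\Big\{\frac{\gamma}{\beta},\ 1+(\gamma n)^{1/3}\Big\}.
\]
In particular, the all-pay auction can beat the first-price auction by a factor of order $n^{1/3}$, and by no more. No other non-decreasing forfeit bounded by the bid achieves a higher order. If the object has a pure common value, the answer for the classic all-pay auction falls to order $\log n$.

Our question is related to several other comparisons of revenue. Cr\'emer \& McLean \cite{Cremer} showed that unrestricted payments can extract the whole surplus from correlated bidders, whereas here nobody pays more than her own bid. Bergemann, Brooks \& Morris \cite{BBM} compared standard auctions by their lowest revenue across information structures, whereas we compare two auctions on the same information structure. Constant-factor revenue guarantees for all-pay auctions have been obtained with independent values \cite{Hartline} and with complete information \cite{Christodoulou}. Adadurov et al.\ \cite{Adadurov} compared auction formats numerically in a Gaussian factor model. That a high signal is bad news about the competition is central to Landsberger \& Tsirelson \cite{Landsberger} and to Chi, Murto \& V\"alim\"aki \cite{Chi}, who solved the all-pay auction with binary signals. Our examples use the same effect while keeping the equilibrium increasing. We know of no earlier work that determines the growth of the ratios studied here.

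In Section 2 we recall the model. Section 3 gives the upper bound for general forfeits, Section 4 shows that it is tight and compares any two fractions, and Section 5 treats a common value. Section 6 concludes. We sketch the proofs in the main text and give them in full in the appendices.

\section{Background: Affiliated Signals and Forfeits}

There are $n\ge2$ risk-neutral bidders, and bidder $i$ observes a signal $X_i\in[0,1]$. Her value is $V_i=u(S,X_i,\{X_j\}_{j\ne i})$, where $S$ is unobserved by the bidders and $u$ is bounded, nonnegative and non-decreasing. The variables $(S,X)$ are affiliated and their law is symmetric in the signals. We assume that the density $p$ of $X$ is continuous and positive on $[0,1]^n$, and that $\bar u(X)=\E[V_1|X]$ is continuous.

Let $Y_1=\max_{j\ne1}X_j$, with density $f(y|x)$ and distribution function $F(y|x)$ given $X_1=x$. The function $v(x,y)=\E[V_1|X_1=x,Y_1=y]$ is non-decreasing in both arguments \cite{Milgrom}, and we assume that $t(x)=v(x,x)$ is strictly increasing. We call these data an \emph{environment}. With $g$ the density of $X_1$, put
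\[
w(x)=F(x|x),\qquad \lambda(x)=\frac{f(x|x)}{w(x)},\qquad \nu=ng,\qquad m=\nu w .
\]
Thus $w$ is a bidder's chance of winning and $m$ is the density of the highest signal $X_{(1)}$. The second highest signal is $X_{(2)}$. We also define
\[
D(x)=\exp\Big(-\int_x^1\lambda(y)\dd y\Big),\qquad H(x)=\int_x^1\frac{m(y)}{D(y)}\dd y .
\]
Then $D'=\lambda D$, and $D(0)=0$ because $\lambda(x)\ge(\min p/\max p)/x$. We use two results of Milgrom \& Weber \cite{Milgrom}.

\begin{lemma}[MW]\label{mw}
Both $F(y|x)/f(y|x)$ and $F(y|x)$ are non-increasing in $x$.
\end{lemma}

\begin{theorem}[MW]\label{fp}
The first-price auction has the symmetric equilibrium
\[
\alpha_0(x)=\frac1{D(x)}\int_0^x t(s)D'(s)\dd s .
\]
Its expected revenue $R_0$ is at most that of the second-price auction, which is $\E\,t(X_{(2)})$.
\end{theorem}

Changing the order of integration gives
\begin{equation}\label{R0}
R_0=\int_0^1\alpha_0m\dd x=\int_0^1 tD'H\dd x .
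\end{equation}

In the auction with forfeit $\varphi$, bids are nonnegative and the payoff is
\[
W_i=\begin{cases}V_i-b_i& b_i>\max_{j\ne i}b_j,\\ -\varphi(b_i)& b_i<\max_{j\ne i}b_j.\end{cases}
\]
For $\beta\in[0,1]$ we call $\varphi$ \emph{$\beta$-bounded} if it is non-decreasing and $0\le\varphi(b)\le\beta b$. It need not be continuous. An \emph{increasing equilibrium} is a strictly increasing strategy $\alpha$ which is optimal at every signal when all opponents use it. Ties then have probability zero, so the tie rule is irrelevant.

For the fractional forfeit $\varphi(b)=\beta b$ with $\beta>0$, a bidder expects to pay the share $P_\beta=\beta+(1-\beta)w$ of her bid. The first-order condition, as derived in \cite{Kang}, is
\begin{equation}\label{ode}
P_\beta\,\alpha'=\big(t-(1-\beta)\alpha\big)\lambda w,\qquad \alpha(0)=0 .
\end{equation}
We write $\alpha_\beta$ for its solution and $R_\beta=\int_0^1P_\beta\alpha_\beta\nu\dd x$ for the resulting revenue. Any increasing equilibrium equals $\alpha_\beta$ (Lemma \ref{bids}). The first-order condition is not always sufficient, so we verify optimality in each of our examples.

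\section{Auctions with Bounded Forfeits}

In this section we bound the revenue from any $\beta$-bounded forfeit. We need three lemmas, which are proved in Appendix A. The first concerns only the signals. Its last part limits the chance of winning that a bidder gives up by imitating a lower signal.

\begin{lemma}\label{signals}
For $0<z\le x\le1$,
\begin{enumerate}
\item[(a)] $F(z|x)\le w(x)D(z)/D(x)$ and $F(x|z)\le w(z)D(x)/D(z)$;
\item[(b)] $g(x)f(z|x)\le g(z)f(x|z)$;
\item[(c)] $\nu(x)\,[w(x)-F(z|x)]\le D'(x)\,[H(z)-H(x)]$.
\end{enumerate}
\end{lemma}

The second collects the consequences of equilibrium.

\begin{lemma}\label{bids}
Let $\alpha$ be an increasing equilibrium for a $\beta$-bounded forfeit $\varphi$, and let $L=\varphi\circ\alpha$. For $0<z<x\le1$,
\begin{align}
\alpha(x)w(x)+L(x)(1-w(x))&\le t(x)w(x),\label{IR}\\
[\alpha(x)-\alpha(z)]\,w(x)+[L(x)-L(z)](1-w(x))&\le t(x)\,[w(x)-F(z|x)].\label{IC}
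\end{align}
Moreover $\alpha\le t$ and $\alpha\le2\alpha_0$ on $(0,1]$. If $\varphi(b)=\beta b$ with $\beta>0$, then $\alpha=\alpha_\beta$.
\end{lemma}

The third says that if a bidder with a high value expects to lose, then the first-price auction must also be earning money.

\begin{lemma}\label{pess}
In every environment, $\int_{\{w\le1/2\}}t\,g\dd x\le16R_0$.
\end{lemma}

\begin{theorem}\label{main}
In every environment, the expected revenue of an increasing equilibrium for a $\beta$-bounded forfeit is at most
\[
\big(4+22(\beta n)^{1/3}\big)R_0 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Winners, and losers with $w\ge1/2$, pay $O(R_0)$ because $\alpha\le2\alpha_0$. Fix $r>0$. The other losers with $w<r/n$ pay $O(r)R_0$ by Lemma \ref{pess}. Each remaining signal $x$ is compared, through eq.~\eqref{IC}, with a lower signal $z$. We choose $z$ so that the right-hand sides add up to $O(r)R_0$. Lemma \ref{signals}(c) then forces $H(z)\ge(1+r)H(x)$, and as a result the terms $L(z)$ add up to $O(\beta n/r^2)R_0$. The two bounds balance at $r^3=\beta n$. The full proof is in Appendix B.
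\end{proof}

Economically, a large gain can come only from bidders who expect to lose. Such bidders would rather lower their bids unless their values are very high, and very high values also raise first-price revenue. One consequence is that forfeits of at most a fraction $1/n$ of the bid never gain more than a constant factor.

\section{Auctions with Fractional Forfeits}

We next show that the cube root is attained. Let $h$ be a continuous non-decreasing probability density on $[0,1]$ and let $\varepsilon>0$. Suppose that $S\in\{0,1\}$ has prior odds $\varepsilon$ in favour of $S=1$. Given $S=0$ the signals are independent and uniform, and given $S=1$ they are independent with density $h$. Since $h$ is non-decreasing, $(S,X)$ is affiliated, and
\begin{equation}\label{two}
p(x_1,\dots,x_n)=\frac{1+\varepsilon h(x_1)\cdots h(x_n)}{1+\varepsilon}.
\end{equation}
The example $\frac45(1+xy)$ of \cite{Kang} is the case $n=2$, $h(x)=2x$, $\varepsilon=\frac14$. A bidder with signal $x$ has posterior odds $\ell(x)=\varepsilon h(x)$, so
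\[
F(y|x)=\frac{F_0(y)+\ell(x)F_1(y)}{1+\ell(x)},\qquad F_0(y)=y^{n-1},\qquad F_1(y)=\Big(\int_0^yh\Big)^{n-1}.
\]
We write $f_0,f_1$ for the derivatives of $F_0,F_1$.

\begin{theorem}\label{frac}
Let $n\ge2$ and $0\le\beta\le\gamma\le1$ with $\gamma>0$, and put
\[
M=\min\{\gamma/\beta,\ 1+(\gamma n)^{1/3}\},
\]
where $\gamma/0=\infty$.
\begin{enumerate}
\item[(a)] If the auctions with fractions $\beta$ and $\gamma$ both have increasing equilibria, then $R_\gamma\le22M R_\beta$.
\item[(b)] There is a private-value environment in which both have increasing equilibria and $R_\gamma\ge MR_\beta/400$. If $\gamma n\ge8$, then in this environment $R_\gamma$ is also at least $(\gamma n)^{1/3}/60$ times the second-price revenue.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) combines Theorem \ref{main} with the inequalities $R_0\le R_\beta$ and $\alpha_\gamma\le2\alpha_\beta$. For (b), let $r=(\gamma n)^{1/3}$. In eq.~\eqref{two} take $\varepsilon=r^{-2}$, and let $h$ be supported on an interval of high signals of length $1/(nr)$. Low signals have values at most $1$, and high signals have values up to order $r^2$. Two high signals occur with probability $O(r^{-2})$, so the second-price revenue is bounded. When $S=1$, all $n$ bidders pay at least a constant times $\gamma$, which contributes order $\gamma n\varepsilon=r$. The full proof is in Appendix C.
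\end{proof}

Taking $\beta=0$ shows that Theorem \ref{main} is tight up to a constant. Taking $\gamma=1$ measures the gap in the comparison of Kang \& Unwin: keeping only a fraction $\beta$ of the losing bids can divide revenue by order $\min\{1/\beta,n^{1/3}\}$, and by no more.

The example describes a market with a rare boom. A bidder with a high signal thinks that the boom has probably arrived and that she will lose. She still outbids all low signals, because there is a small chance that she is the only one who values the object highly. In the boom every bidder reasons in this way, and the seller collects from all of them.

\section{Auctions with a Common Value}

We now suppose that $V_1=\dots=V_n$ and consider the classic all-pay auction, $\beta=1$. In the preceding example a low signal has no reason to compete with a high one. With a common value she does, since the object is worth as much to her as to her opponent. This restricts the shape of the bidding strategy.

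\begin{lemma}\label{convex}
With a common value, an increasing equilibrium of the classic all-pay auction is a convex function of the signal's quantile. That is, $\alpha_1'/g$ is non-decreasing.
\end{lemma}

\begin{theorem}\label{common}
In every common-value environment in which the classic all-pay auction has an increasing equilibrium,
\[
R_1\le(18+2\ln n)R_0 .
\]
As $n\to\infty$ there are such environments with $R_1\ge\big(\frac1{8e}-o(1)\big)(\ln n)R_0$.
\end{theorem}

\begin{proof}[Proof sketch]
All-pay revenue is an integral of $\alpha_1'(s)\nu(x)$ over pairs $s<x$. By Lemma \ref{convex} this integrand is at most the geometric mean of $\alpha_1'\nu$ at $s$ and at $x$. It follows that the pairs with $H(x)\ge H(s)/n$ contribute $O(\ln n)R_0$. Equation \eqref{IR} and Lemma \ref{pess} control the rest. The lower bound uses eq.~\eqref{two}, with posterior odds spread over order $\ln n$ scales. Full proofs of the lemma and the theorem are in Appendix D.
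\end{proof}

The polynomial advantage of the classic all-pay auction therefore requires differences in the bidders' values. Differences in information alone can still give an unbounded advantage, but only a logarithmic one.

\section{Concluding Remarks}

We have determined the order of the largest revenue gain from bounded forfeits in increasing equilibria. It is $1+(\beta n)^{1/3}$ in general, and $\log n$ for the classic all-pay auction with a common value. Our constants are far from matching, and the examples show a large gain only when $n$ is very large. The exact ratios for a small number of bidders remain open.

Two further questions are left open. Theorem \ref{common} covers only $\beta=1$, and we do not know the order of the gain for other forfeits with a common value. Also, eq.~\eqref{IC} requires that a loser pays no more than her bid, so our bounds do not apply to the exponential forfeits or rebated entrance fees of \cite{Kang}.

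\appendix
\section*{Appendix A: Proofs of Lemmas \ref{signals}, \ref{bids} and \ref{pess}}

\begin{proof}[Proof of Lemma \ref{signals}]
For $z\le y\le x$, Lemma \ref{mw} gives
\[
\frac{f(y|z)}{F(y|z)}\le\lambda(y)\le\frac{f(y|x)}{F(y|x)}.
\]
Integrating over $y\in[z,x]$ proves (a). Next,
\[
g(x)f(z|x)=(n-1)\int_{[0,z]^{n-2}}p(x,z,\zeta)\dd\zeta .
\]
Exchanging $x$ and $z$ leaves the integrand unchanged and enlarges the domain, which proves (b). For $y\le x$, part (b), Lemma \ref{mw} and part (a) give in turn
\[
\nu(x)f(y|x)\le\nu(y)f(x|y)\le\nu(y)\lambda(x)F(x|y)\le D'(x)\frac{m(y)}{D(y)}.
\]
Integrating over $y\in[z,x]$ proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{bids}]
A bidder with signal $x$ who bids $\alpha(z)$ obtains
\[
\Pi(z,x)=\int_0^zv(x,y)f(y|x)\dd y-\alpha(z)F(z|x)-L(z)(1-F(z|x)).
\]
For $y\le x$ we have $v(x,y)\le t(x)$. A zero bid costs nothing, so $\Pi(x,x)\ge0$, which gives eq.~\eqref{IR} and $\alpha\le t$. Since $L(z)\le\alpha(z)$ and $F(z|x)\le w(x)$, the payment in $\Pi(z,x)$ is at most $\alpha(z)w(x)+L(z)(1-w(x))$. Hence $\Pi(x,x)\ge\Pi(z,x)$ gives eq.~\eqref{IC}.

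Both terms on the left of eq.~\eqref{IC} are nonnegative. It follows that $\alpha$ is locally Lipschitz on $(0,1]$ and that $\alpha'\le t\lambda$ almost everywhere. Therefore $(\alpha D)'\le2tD'$, and integrating from $0$ gives $\alpha\le2\alpha_0$.

Finally let $\varphi(b)=\beta b$ with $\beta>0$. Equation \eqref{IR} gives $\beta\alpha\le tw$, so $\alpha(0+)=\alpha(0)=0$. At each interior point $x$ where $\alpha$ is differentiable, $\partial_z\Pi(z,x)$ vanishes at $z=x$, which is eq.~\eqref{ode}. This linear equation has bounded continuous coefficients, so $\alpha=\alpha_\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pess}]
Define the non-increasing function
\[
\rho(s)=\E\big[(1-D(s)/D(X_{(1)}))_+\big].
\]
We first show that, for $s\in(0,1)$,
\begin{equation}\label{step}
w(s)\le\tfrac12\quad\Longrightarrow\quad \Pr(X_1>s)\le16\rho(s).
\end{equation}
Fix $q\in(0,\frac14)$, and let $s'$ be the largest point of $[s,1]$ with $1-D(s)/D(s')\le q$. For $y\in[s,s']$, Lemma \ref{signals}(a) gives
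\[
F(s'|y)-w(y)\le\big(1-D(y)/D(s')\big)F(s'|y)\le q .
\]
Thus $\Pr(s<X_1<Y_1\le s')\le q\Pr(X_1>s)$. By Lemma \ref{signals}(b), the same bound holds for $\Pr(s<Y_1<X_1\le s')$. Also $F(s|x)\le w(s)\le\frac12$ for $x>s$, so $\Pr(X_1>s,\,Y_1>s)\ge\frac12\Pr(X_1>s)$. Subtracting,
\[
\Pr\big(1-D(s)/D(X_{(1)})>q\big)=\Pr(X_{(1)}>s')\ge\big(\tfrac12-2q\big)\Pr(X_1>s).
\]
Integrating over $q\in(0,\frac14)$ proves eq.~\eqref{step}.

For $0\le\theta<t(1)$ let $s_\theta=\inf\{x:t(x)>\theta\}$. Writing $t(x)=\int_0^{t(1)}\mathbf 1\{t(x)>\theta\}\dd\theta$ in the formula for $\alpha_0$ gives $R_0=\int_0^{t(1)}\rho(s_\theta)\dd\theta$. Let
\[
B_\theta=\{x\in(0,1):t(x)>\theta,\ w(x)\le\tfrac12\}.
\]
Every $s\in B_\theta$ satisfies $\Pr(X_1>s)\le16\rho(s)\le16\rho(s_\theta)$. Letting $s$ approach $\inf B_\theta$ gives $\Pr(X_1\in B_\theta)\le16\rho(s_\theta)$, which also holds if $B_\theta$ is empty. Integrating over $\theta$ completes the proof.
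\end{proof}

\section*{Appendix B: Proof of Theorem \ref{main}}

The winner's expected payment is $\int\alpha m\le2R_0$, by Lemma \ref{bids}. This settles the case $\beta=0$, so assume that $r=(\beta n)^{1/3}>0$. The losers' expected payment is $\int_0^1T\dd x$, where $T=L(1-w)\nu$. By eq.~\eqref{IR}, $T\le tm$. We divide $(0,1)$ into three sets.

\emph{Signals with $w\ge\frac12$.} Here $(1-w)\nu\le m$ and $L\le2\alpha_0$, so the contribution is at most $2R_0$.

\emph{Signals with $w<\frac12$ and $w<r/n$.} Here $T\le tm\le rtg$, so the contribution is at most $16rR_0$ by Lemma \ref{pess}.

\emph{The remaining signals.} Here $\nu\le nm/r$. We claim that
\begin{equation}\label{key}
T(x)\le2r\,t(x)D'(x)H(x)+4r^2\,\frac{m(x)}{D(x)}\int_0^1t(s)D'(s)\,\mathbf 1\{H(s)\ge(1+r)H(x)\}\dd s .
\end{equation}
If $m(x)\le2rD'(x)H(x)$, this follows from $T\le tm$. Otherwise, note that $\nu(x)[w(x)-F(z|x)]$ decreases continuously from $m(x)$ to $0$ as $z$ runs from $0$ to $x$. So there is a $z\in(0,x)$ with
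\[
\nu(x)\,[w(x)-F(z|x)]=rD'(x)H(x)<\tfrac12m(x).
\]
The inequality says that $F(z|x)>w(x)/2$, so $D(z)>D(x)/2$ by Lemma \ref{signals}(a). The equality and Lemma \ref{signals}(c) give $H(z)\ge(1+r)H(x)$. As $H$ is decreasing,
\[
\alpha_0(z)\le\frac2{D(x)}\int_0^1t(s)D'(s)\,\mathbf 1\{H(s)\ge(1+r)H(x)\}\dd s .
\]
Multiplying eq.~\eqref{IC} by $\nu(x)$ gives $T(x)\le r\,t(x)D'(x)H(x)+L(z)\nu(x)$. Furthermore
\[
L(z)\nu(x)\le2\beta\alpha_0(z)\,\frac{n\,m(x)}r=2r^2\alpha_0(z)m(x).
\]
This proves eq.~\eqref{key}.

Since $H'=-m/D$ and $H(1)=0$, we have for $s>0$ and $0<q\le1$
\begin{equation}\label{tail}
\int_0^1\frac{m(x)}{D(x)}\,\mathbf 1\{H(x)\le qH(s)\}\dd x=qH(s).
\end{equation}
By eqs.~\eqref{R0} and \eqref{tail}, the right-hand side of eq.~\eqref{key} has integral
\[
2rR_0+\frac{4r^2}{1+r}R_0\le6rR_0 .
\]
The total revenue is therefore at most $(2+2+16r+6r)R_0$. \qed

\section*{Appendix C: Proof of Theorem \ref{frac}}

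\emph{The upper bound.} For $\beta=0$, part (a) follows from Theorem \ref{main}. Let $\beta>0$ and write $\alpha=\alpha_\beta$. The inequality $R_0\le R_\beta$ is an instance of the linkage principle \cite{Milgrom,Krishna}, and we include a short proof. For $z<x$ we have $w(x)\le F(x|z)\le w(z)D(x)/D(z)$, so $D/w$ is non-decreasing. Using this and eq.~\eqref{ode}, at any signal $x>0$,
\[
\frac{P_\beta\alpha D}{w}=\beta\alpha\frac Dw+(1-\beta)\alpha D
\ge\int_0^x\Big(\frac{\beta\alpha'}{w}+(1-\beta)(\alpha'+\lambda\alpha)\Big)D\dd s=\int_0^xtD'\dd s .
\]
Thus $P_\beta\alpha\ge w\alpha_0$ and $R_\beta\ge R_0$. Theorem \ref{main} now gives $R_\gamma\le22(1+(\gamma n)^{1/3})R_\beta$.

Next put $\kappa=\lambda w/P_\beta$. Since $P_\gamma\ge P_\beta$ and $\alpha_\gamma\le t$, eq.~\eqref{ode} gives
\[
\alpha_\beta'+(1-\beta)\kappa\alpha_\beta=\kappa t,\qquad \alpha_\gamma'+(1-\beta)\kappa\alpha_\gamma\le2\kappa t .
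\]
Both functions vanish at $0$, so $\alpha_\gamma\le2\alpha_\beta$. As $P_\gamma\le(\gamma/\beta)P_\beta$, we obtain $R_\gamma\le2(\gamma/\beta)R_\beta$. This proves (a).

\medskip
\emph{The example.} Let $r=(\gamma n)^{1/3}$. If $r<2$ then $M<3$, and independent uniform private values suffice, since they give $R_\gamma=R_\beta$. If $r\ge2$, use eq.~\eqref{two} with
\[
\varepsilon=\frac1{r^2},\qquad \eta=\frac1{nr},\qquad a=1-\eta,\qquad h(x)=\frac{2(x-a)_+}{\eta^2}.
\]
Let $V_i=t(X_i)$, where
\[
t(x)=x\,\big[\gamma+(1-\gamma)F_0(x)+\gamma\ell(x)\big].
\]
Then $\gamma\ell\le2r^2$. Hence $t\le1+2r^2$ everywhere, and $t\le1$ on $[0,a]$.

\medskip
\emph{Equilibrium.} We show that $\alpha=\alpha_\beta$ is an increasing equilibrium for every $\beta\in(0,\gamma]$, including $\gamma$ itself. The case $\beta=0$ is Theorem \ref{fp}. Solving eq.~\eqref{ode} gives, for $x>0$,
\[
(1-\beta)\alpha(x)\le t(x)\Big(1-e^{-(1-\beta)\int_0^x\kappa}\Big)<t(x),
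\]
so $\alpha'>0$. Bids above $\alpha(1)$ are worse than $\alpha(1)$, and every other bid equals some $\alpha(z)$.

Fix $z>0$, evaluate $F_0,F_1,f_0,f_1$ at $z$, and define
\begin{gather*}
N(x)=\beta+(1-\beta)F_0+\beta\ell(x),\qquad q(x)=\frac{(1-\beta)F_1}{N(x)},\\
I(x)=\frac{t(x)-(1-\beta)\alpha(z)}{N(x)},\qquad J(x)=\frac{f_0+\ell(x)f_1}{1+\ell(x)q(x)}.
\end{gather*}
Differentiating the payoff gives
\[
\partial_z\Pi(z,x)=\big(\beta+(1-\beta)F(z|x)\big)\,\big[I(x)J(x)-\alpha'(z)\big],
\]
and eq.~\eqref{ode} says that $\alpha'(z)=I(z)J(z)$.

Since $\int_0^zh\le zh(z)$, we have $q(x)\le F_1/F_0\le f_1/f_0$. In this range $(f_0+\ell f_1)/(1+\ell q)$ is non-decreasing in $\ell$ and non-increasing in $q$. As $\ell(x)$ is non-decreasing and $q(x)$ is non-increasing, $J$ is positive and non-decreasing.

Because $\beta\le\gamma$, we have
\begin{equation}\label{ratio}
\gamma+(1-\gamma)F_0\le\frac\gamma\beta\big(\beta+(1-\beta)F_0\big).
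\end{equation}
Hence $(\gamma+(1-\gamma)F_0+\gamma\ell(x))/N(x)$ is non-decreasing in $x$. For $x\ge z$ it follows that
\[
\frac{t(x)}{N(x)}\ge z\,\frac{\gamma+(1-\gamma)F_0+\gamma\ell(x)}{N(x)}\ge\frac{t(z)}{N(z)},
\]
and both inequalities reverse for $x\le z$. The term $-(1-\beta)\alpha(z)/N(x)$ is non-decreasing in $x$. So $I(x)\ge I(z)>0$ for $x\ge z$, and $I(x)\le I(z)$ for $x\le z$.

Consequently $\partial_z\Pi(z,x)\ge0$ for $z\le x$ and $\partial_z\Pi(z,x)\le0$ for $z\ge x$. (If $I(x)\le0$, the latter is immediate.) Thus $z=x$ is optimal.

\medskip
\emph{Revenues.} We have $\Pr(X_{(2)}>a)\le\binom n2\eta^2+\varepsilon\le3/(2r^2)$, so
\[
R_0\le\E\,t(X_{(2)})\le1+2r^2\cdot\frac3{2r^2}=4 .
\]
On $[0,a]$ we have $\ell=0$ and $t(x)\ge x^n$, and eq.~\eqref{ode} reads $(P_\gamma\alpha_\gamma)'=tf_0$. Since $a^n\ge1-1/r\ge\frac12$,
\[
\alpha_\gamma(a)\ge\frac{n-1}{2n-1}\,a^{2n-1}\ge\frac1{12}.
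\]
The event $S=1$ has probability at least $4/(5r^2)$. On this event all signals exceed $a$, so each bidder pays at least $\gamma/12$. Hence $R_\gamma\ge r/15$, which proves the comparison with the second-price auction.

It remains to bound $R_\beta$ for $\beta>0$. The winner pays at most $2R_0\le8$ in expectation. By eq.~\eqref{IR}, losers with signals below $a$ pay at most $\int_0^atm\le1$. By eq.~\eqref{ratio},
\[
\beta\alpha'(z)=\beta I(z)J(z)\le\gamma\big(f_0(z)+\ell(z)f_1(z)\big).
\]
Since $\alpha(a)\le1$ and $1-F_0(a)\le1/r$, for $x>a$ we obtain
\[
\beta\alpha(x)\le\beta+\gamma/r+2r^2F_1(x).
\]
Using $\nu\le n(1+\varepsilon h)$ and $r\le n$,
\[
\int_a^1\nu\dd x\le\frac1r+\frac n{r^2}\le\frac{2n}{r^2},\qquad
\int_a^1F_1\nu\dd x\le\frac{n\eta}{2n-1}+\varepsilon\le\frac2{r^2}.
\]
So losers with signals above $a$ pay at most $2r\beta/\gamma+2+4$. Altogether $R_\beta\le15+2r\beta/\gamma$, which also holds for $\beta=0$. Since $1+r\le3r/2$,
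\[
\frac{R_\gamma}{R_\beta}\ge\frac{1}{15\,(15/r+2\beta/\gamma)}\ge\frac{\min\{r,\gamma/\beta\}}{255}\ge\frac M{400}.
\]
This proves (b). \qed

\section*{Appendix D: Proofs of Lemma \ref{convex} and Theorem \ref{common}}

Write $\alpha=\alpha_1$ and $\psi(x,y)=v(x,y)f(y|x)$. Then $\Pi(z,x)=\int_0^z\psi(x,y)\dd y-\alpha(z)$ and $\alpha'(x)=\psi(x,x)=t(x)\lambda(x)w(x)$.

\begin{proof}[Proof of Lemma \ref{convex}]
Let
\[
K(x,y)=g(x)\psi(x,y)=(n-1)\int_{[0,y]^{n-2}}\bar u(x,y,\zeta)\,p(x,y,\zeta)\dd\zeta .
\]
With a common value, $\bar up$ is nonnegative and symmetric in all its arguments. Hence $K(x,y)\ge K(y,x)$ for $x<y$. Fix $0<a<c\le1$. No signal in $[a,c]$ gains by bidding $\alpha(c)$ or $\alpha(a)$, so
\begin{align*}
\int_a^c[\alpha(c)-\alpha(x)]\,g(x)\dd x&\ge\iint_{a<x<y<c}K(x,y)\dd x\dd y\\
&\ge\iint_{a<y<x<c}K(x,y)\dd x\dd y\ge\int_a^c[\alpha(x)-\alpha(a)]\,g(x)\dd x .
\end{align*}
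As a function of the quantile, the mean of $\alpha$ on each interval is thus at most the mean of its values at the two endpoints. This is the Hermite--Hadamard inequality, whose classical converse gives convexity. Indeed, if a continuous function exceeded one of its chords, the inequality would fail on a maximal interval where it did so.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{common}]
Equation \eqref{IR} gives $\alpha\le tw$. Where $w<1/n$ we therefore have $\alpha\nu\le tg$, so these signals pay at most $16R_0$ by Lemma \ref{pess}. We also have $\lambda\alpha\le\alpha'$, so $(\alpha D)'\le2\alpha'D$. Hence
\[
R_1\le16R_0+2\iint_{s<x,\ w(x)\ge1/n}\alpha'(s)\,\frac{D(s)}{D(x)}\,\nu(x)\dd s\dd x .
\]
For the pairs with $H(x)\le H(s)/n$, use $\nu(x)\le nm(x)$ and eq.~\eqref{tail}. Their part of the double integral is at most $\int\alpha'DH\le\int tD'H=R_0$.

For the other pairs, let $\xi=-\ln H$ and $j=tD'H$. Then $\int j=R_0$ and $j\xi'=t\lambda m=\alpha'\nu$. Lemma \ref{convex} gives $\alpha'(s)\nu(x)\le\alpha'(x)\nu(s)$, so
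\[
\alpha'(s)\nu(x)\le\sqrt{j(s)\xi'(s)\,j(x)\xi'(x)}\le\tfrac12\big(j(s)\xi'(x)+j(x)\xi'(s)\big).
\]
These pairs satisfy $0<\xi(x)-\xi(s)<\ln n$, so each of the two products has integral at most $R_0\ln n$ over them. Since $D(s)\le D(x)$, we conclude that $R_1\le(16+2+2\ln n)R_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{common}]
Let $n\ge3$, $\Lambda=\frac14\ln n$, $c=1/(1+\Lambda)$ and $s=1-c/n$. Define $k(x)=1$ and $U(x)=0$ for $x\le s$, and for $x>s$ put
\[
k(x)=\min\Big\{\frac c{n(1-x)},\,e^\Lambda\Big\},\qquad U(x)=n\int_s^xk(y)\dd y .
\]
Then $U(1)=c(1+\Lambda)=1$. Use eq.~\eqref{two} with $\ell=k-1$, so that $\varepsilon=\int\ell\le1/n$ and $h=\ell/\varepsilon$. Let the common value be
\[
V=k(X_{(1)})\,k(X_{(2)})\,A(X_{(2)}),\qquad A(x)=\min\{x/s,1\}^{n^2}e^{U(x)} .
\]
It is continuous, symmetric and non-decreasing in the signals, and $t=k^2A$ is strictly increasing. We have $A'/A=n^2/x$ on $(0,s)$ and $A'/A=nk$ on $(s,1)$. In both cases
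\begin{equation}\label{growth}
A'(x)\ge(n-2)\,k(x)A(x)/x .
\end{equation}

We first check the equilibrium. Given $X_1=x$, the states $0$ and $1$ have probabilities $1/k(x)$ and $\ell(x)/k(x)$. For $x\ge y$,
\[
\psi(x,y)=k(y)A(y)\big(f_0(y)+\ell(x)f_1(y)\big)\ge\psi(y,y).
\]
For $x<y$ we have $V=k(y)\,(kA)(\max\{x,Y_2\})$, where $Y_2$ is the second highest opposing signal. Given $S=0$ and $Y_1=y$, the density of $Y_2$ at $z<y$ is $(n-2)z^{n-3}/y^{n-2}\le(n-2)/z$. By eq.~\eqref{growth}, the conditional mean of $(kA)(\max\{x,Y_2\})$ is at most
\[
k(x)A(x)+A(y)-A(x)\le k(x)A(y).
\]
Given $S=1$ it is at most $k(y)A(y)$. Since $\ell/k$ is non-decreasing,
\[
\psi(x,y)\le k(y)A(y)f_0(y)+\frac{\ell(x)}{k(x)}\,k(y)^2A(y)f_1(y)\le\psi(y,y).
\]
Thus $\Pi(z,x)=\int_0^z[\psi(x,y)-\psi(y,y)]\dd y$ is maximised at $z=x$. Also $\alpha'>0$ on $(0,1]$, and bids above $\alpha(1)$ are worse than $\alpha(1)$. So $\alpha$ is an increasing equilibrium.

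On $(s,1)$ we have $\alpha'\ge kf_0\ge(1-\frac1n)(1-c)\,U'$ and $\nu=U'/(1+\varepsilon)$. Therefore
\[
R_1\ge\frac{(1-\frac1n)(1-c)}{1+\varepsilon}\int_s^1UU'\dd x=\frac12-o(1).
\]
Finally we bound $R_0\le\E\,t(X_{(2)})$. The state $S=1$ contributes at most $\varepsilon e^{1+2\Lambda}\le e/\sqrt n$. In the state $S=0$ the density of $X_{(2)}$ is at most $n^2(1-x)$, and
\begin{align*}
\int_0^st(x)\,n^2(1-x)\dd x&\le(1-s)+\frac1{n^2}\le\frac2n,\\
\int_s^1t(x)\,n^2(1-x)\dd x&\le e\int_0^c\min\{c/y,e^\Lambda\}^2\,y\dd y=ec^2\big(\Lambda+\tfrac12\big)\le ec .
\end{align*}
Hence $R_0\le(4e+o(1))/\ln n$, which completes the proof.
\end{proof}

\end{document}
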